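# Optimal Generalization in On-Policy Distillation: Trimmed Students and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In one round of on-policy distillation, a student learns from teacher feedback on $n$ responses sampled before its update. For response length $H$, token KL at most $G$, description length $K$, and prefix chi-squared divergence $D$, the existing generalization bound has a shift term of order $HG\sqrt{DK/n}$ at zero training loss. First, we reduce this term to $\sqrt{HGDK/n}+HGDK/n$ when the divergence is at most $D$ on each prompt. The trained student only has to reject responses whose prefixes were too unlikely during data collection. Second, we allow teachers outside the student class and determine the minimax excess KL error for $D\ge1$ and $K\ge\log(2n)$. Our bounds match up to universal constants, except for a factor $\sqrt{\log(eG)}$ at very small approximation error. Finally, we show that the earlier rate is unavoidable if the learner must return an unmodified candidate, or if the divergence is bounded only on average over prompts.

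## 1 Introduction

On-policy distillation (OPD) fits a student to a teacher's next-token distributions along responses that the student generated (Agarwal et al., 2024; Gu et al., 2024). The update changes which prefixes the student visits, so small training loss need not imply small error on new generations. Anonymous (2026, Theorem 1) bounds this error uniformly over a class of candidates. At zero training loss, the bound has order
$$
\frac{HGK}{n}+HG\sqrt{\frac{DK}{n}}.
$$
The accompanying lower bound recovers the dependence on $n$ and $D$ for two teachers and two-token responses. It leaves open the roles of $H$, $G$, $K$, and misspecification.

We first show that the dependence on $HG$ can be reduced to its square root. If a student places probability $p$ on responses that the data cannot check, it risks KL error $HGp$. Deleting these responses from an otherwise accurate student costs only about $p$. We therefore *trim* the student, by conditioning it on a budget for its cumulative prefix likelihood ratio. For a student with zero training loss and divergence at most $D\ge1$ on each prompt, the sample size sufficient for error $\epsilon\le1$ falls from order $(HG)^2DK/\epsilon^2$ to order $HGDK/\epsilon^2$.

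We then choose the budget from the data and compete with the best candidate, with leading constant one. Put $t=HGDK/n$. If the best candidate has error at most $\varepsilon$ and divergence at most $D$ on each prompt, the excess error is at most a constant times
$$
t+\sqrt{t\,\min\left\{HG,\ \varepsilon+\log\left(e+\varepsilon/\sqrt t\right)\right\}}.
$$
For $\varepsilon\ge\sqrt t$, we prove a matching lower bound for all learners, including the logarithm. For smaller $\varepsilon$, the bounds match within $\sqrt{\log(eG)}$. A learner restricted to the candidate class has worst-case error $\Omega(\sqrt{HGt})$ even at $\varepsilon=0$.

## 2 Related Work

**Statistical theory of distillation.** We use the model of Anonymous (2026). Our lower bounds extend that paper's hidden signs at unobserved prefixes and its calculation of the Bayes risk. The closest other work is Liu et al. (2026), who study reverse KL with adaptively chosen rollouts or with teacher trajectories. Under our token KL bound, their learners return a candidate with error $O(HG(\varepsilon+K/n))$. They prove both coefficients optimal under a more general moment condition. Their online method clips prefix weights in the training loss. Our data come from one fixed policy other than the teacher, so coverage enters the rate, and our gain comes from changing the returned policy. Other analyses concern forward KL (Xu et al., 2026), noisy experts (Sriraman et al., 2026), and reward under misspecification (Zhang et al., 2026).

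**Learning under partial coverage.** Truncating importance weights (Ionides, 2008) and discarding regions of poor overlap (Crump et al., 2009; Liu et al., 2020) are established ideas. Rejection sampling with bounded likelihood ratios appears in Block and Polyanskiy (2023) and Huang et al. (2025). Pessimistic selection requires coverage of only the comparator (Gabbianelli et al., 2023; Sakhi et al., 2024; Ryu et al., 2025), and we use that principle. When run on the candidate class, selection methods are subject to our Theorem 4. Guarantees for offline KL-regularized learning (Zhao et al., 2025; Cao et al., 2026) rely on a class of reward models, whereas we have no model class for the teacher. Our contributions are the rate that trimming achieves for reverse KL, the variance bound that results from optimizing the budget, and the matching lower bounds.

## 3 Generalization from One Round of On-Policy Data

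Prompts $X\sim\rho$ lie in a countable set, and responses $Y$ consist of $H$ tokens from a finite vocabulary. Write $S_h=(X,Y_{<h})$. The data $\mathcal D_n$ contain $n$ independent trajectories from a known policy $\pi_{\rm old}$, together with the teacher's distribution $\pi_{\rm T}(\cdot\mid S_h)$ at each visited prefix. Expectations over trajectories from $\pi$ and $\pi_{\rm old}$ are written $\mathbb E_\pi$ and $\mathbb E_{\rm old}$. For a policy $\pi$, let $\ell_h=\mathrm{KL}(\pi(\cdot\mid S_h)\|\pi_{\rm T}(\cdot\mid S_h))$ and
$$
\mathcal E_x(\pi)=\mathrm{KL}(\pi(\cdot\mid x)\|\pi_{\rm T}(\cdot\mid x))=\mathbb E_\pi\Big[\sum_{h=1}^H\ell_h\,\Big|\,x\Big],\qquad \mathcal E(\pi)=\mathbb E\,\mathcal E_X(\pi).
$$
The training loss $\widehat{\mathcal R}(\pi)$ is the sample average of $\sum_h\ell_h$.

Fix a countable class $\mathcal C$ with code lengths satisfying $\sum_{\pi\in\mathcal C}e^{-K(\pi)}\le1$. Throughout, we assume that **$\ell_h\le G$ for every candidate at every prefix**. This is the case of the earlier theorem that bounds the unclipped KL. For $\delta\in(0,1)$, set
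$$
L=HG,\qquad u=K(\pi)+\log(3/\delta),\qquad \kappa=Lu/n.
$$
We suppress dependence on $\pi$ when it is clear, and $\lesssim$ hides universal constants.

The prefix ratio is $w_h=\pi(Y_{<h}\mid X)/\pi_{\rm old}(Y_{<h}\mid X)\in[0,\infty]$, with $0/0=0$. Define
$$
\chi_x^2=\frac1H\sum_{h=1}^H\mathbb E_{\rm old}[(w_h-1)^2\mid x],\qquad \chi^2=\mathbb E\chi_X^2,
$$
with $\chi_x^2=\infty$ if some ratio at $x$ is infinite. Theorem 1 of Anonymous (2026) gives, with probability at least $1-\delta$ and for all candidates,
$$
\mathcal E(\pi)\lesssim\widehat{\mathcal R}+\kappa+\sqrt{L(\widehat{\mathcal R}+\kappa)\chi^2}.\tag{1}
$$

### 3.1 A Finite Sample Upper Bound for Trimmed Students

For a candidate $\pi$ and a scale $\gamma>0$, define
$$
U_h=\frac\gamma H\sum_{i\le h}(w_i-2)_+,\qquad \phi(x)=\mathbb E_\pi[\min\{1,U_H\}\mid x].
$$
Call $x$ *covered* if $\phi(x)\le1/2$, and let $\beta$ be the probability that $X$ is not covered. Since $w(w-2)_+\le(w-1)^2$,
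$$
\phi(x)\le\gamma\chi_x^2,\qquad \beta\le\Pr[\chi_X^2>1/(2\gamma)].\tag{2}
$$

**Definition 1 (Trimmed student).** For an integer $j\ge0$ and a covered prompt $x$, let
$$
m_j(x)=\max\{2^{-j},2\phi(x)\},\qquad p_j(x)=\Pr\nolimits_\pi[U_H>m_j(x)\mid x].
$$
On covered prompts, $\pi^{\gamma,j}$ is $\pi$ conditioned on $U_H\le m_j(x)$. On other prompts it equals $\pi$.

As $m_j\le1$, Markov's inequality gives $p_j\le\phi/m_j\le1/2$. Sampling by rejection therefore takes at most two attempts on average and makes no teacher queries. If $\gamma\chi_x^2\le1/2$ for all $x$, the rule for $j=0$ is simply to accept when $U_H\le1$.

**Theorem 1** (Proved in Appendix A.1)**.** *With probability at least $1-\delta$, for every $\pi\in\mathcal C$ and every $\gamma>0$,*
$$
\mathcal E(\pi^{\gamma,0})\le13(\widehat{\mathcal R}+\kappa)+\frac{7(H\widehat{\mathcal R}+\kappa)}{\gamma}+4\gamma\chi^2+L\beta.\tag{3}
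$$
*In particular, suppose $\chi_x^2\le D$ for all $x$, where $D>0$. With $V=(H\widehat{\mathcal R}+\kappa)D$ and $\gamma=\min\{1/2,\sqrt V\}/D$,*
$$
\mathcal E(\pi^{\gamma,0})\le13(\widehat{\mathcal R}+\kappa)+11\sqrt V+14V.\tag{4}
$$

The theorem uses the ordinary OPD training loss and applies to any training procedure. At zero loss, it replaces $\sqrt{L\kappa D}$ in (1) by $\sqrt{\kappa D}+\kappa D$.

The leading term also improves without a uniform bound over prompts. At zero loss, take $\gamma=\sqrt{\kappa/\chi^2}$ and apply Markov's inequality to $(\chi_X^2)^2$ in (2). This gives
$$
\mathcal E(\pi^{\gamma,0})\le11\sqrt{\kappa\chi^2}+\kappa\left(13+\frac{4L\,\mathbb E[(\chi_X^2)^2]}{\chi^2}\right).
$$
Variation in shift across prompts then affects only the $1/n$ term.

### 3.2 An Oracle Inequality from an Adaptive Budget

Under misspecification, the shift terms in (1) and (4) need not vanish as $n$ grows. We remove this floor by weighting the loss and selecting $j$ from the data.

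For each candidate, fix $\gamma\in(0,1]$ and $b\in(0,L]$ independently of the sample, and let $\lambda=\gamma/(14L)$. On a trajectory with a covered prompt, define
$$
W_j=\sum_{h=1}^H\mathbf 1\{U_h\le m_j(X)\}\,w_h\ell_h,\qquad \xi_j=\frac{W_j+b\,p_j(X)}{1-p_j(X)}.
$$
On other trajectories set $W_j=0$ and $\xi_j=L$. With $\xi_{i,j}$ the value on trajectory $i$, define
$$
\widehat{\mathcal U}(\pi)=\min_{j\ge0}\left\{\frac1n\sum_{i=1}^n(\xi_{i,j}+\lambda\xi_{i,j}^2)+\frac{u+j}{\lambda n}\right\}.
$$
Let $\widetilde\pi=\pi^{\gamma,\widehat j}$ for a minimizing index $\widehat j$. The functions $\phi$ and $p_j$ depend only on $\pi$ and $\pi_{\rm old}$, so the learner has all the information needed to form these quantities.

**Theorem 2** (Proved in Appendix A.2)**.** *With probability at least $1-\delta$, every $\pi\in\mathcal C$ satisfies*
$$
(1-e^{-b})\,\mathcal E(\widetilde\pi)\le\widehat{\mathcal U}(\pi)\le(1+8\gamma)\mathcal E(\pi)+24\,\mathbb E\big[(\mathcal E_X(\pi)+b)\phi(X)\big]+\frac{126\kappa}{\gamma}+2L\beta.\tag{5}
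$$
*On the same event, if $b=L$, then also $\mathcal E(\pi)\le\widehat{\mathcal U}(\pi)$.*

**Proof sketch.** The variance of $W_j$ is large only if substantial loss lies on prefixes with large ratios. Lowering the budget removes this loss at a price proportional to the deleted probability. At an optimal budget, no further lowering is profitable. Summing this fact over all smaller budgets bounds the variance in terms of $\mathcal E_X(\pi)+b$, where a direct argument would have a second factor of $L$.

Theorem 2 makes no assumption on the divergence, and it recovers (1). Indeed, take $b=L$ and $\gamma=\min\{1,\sqrt{\kappa/(L\chi^2)}\}$. By (2), the right side of (5) is $O(\mathcal E(\pi)+\kappa+\sqrt{L\kappa\chi^2})$. Whenever (1) holds, $\widehat{\mathcal U}(\pi)$ is thus at most a constant times its right side. The improvement comes from taking $b$ much smaller than $L$.

## 4 Minimax Risk under OPD

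In this section we assume
$$
H\ge2,\qquad G,D\ge1,\qquad K\ge\log(2n),\qquad t:=\frac{LDK}{n}\le L.\tag{6}
$$

### 4.1 Matching Bounds on the Excess KL Error

A *problem* specifies the vocabulary, $\rho$, $\pi_{\rm old}$, and a class with $\log|\mathcal C|\le K$. Fix $\varepsilon\in[0,L]$. A teacher is *admissible* if the token KL bound holds and some $\pi^*\in\arg\min_{\mathcal C}\mathcal E$ satisfies $\mathcal E(\pi^*)\le\varepsilon$ and $\sup_x\chi_x^2(\pi^*)\le D$. A learner $\mathcal A$ knows the problem and these parameters, may randomize, and may return any policy. Define
$$
\mathfrak R=\sup_{\text{problems}}\ \inf_{\mathcal A}\ \sup_{\text{admissible }\pi_{\rm T}}\left\{\mathbb E\,\mathcal E(\mathcal A(\mathcal D_n))-\min_{\pi\in\mathcal C}\mathcal E(\pi)\right\}.
$$

**Theorem 3** (Proved in Appendix A.3)**.** *Assume (6), and let*
$$
a=\min\left\{L,\ \varepsilon+\log\left(e+\varepsilon/\sqrt t\right)\right\}.
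$$
*If $\varepsilon\ge\sqrt t$, then*
$$
\mathfrak R=\Theta\big(t+\sqrt{ta}\big).
$$
*If $0\le\varepsilon<\sqrt t$, then*
$$
t+\sqrt{t/\log(eG)}\ \lesssim\ \mathfrak R\ \lesssim\ t+\sqrt t.
$$
*All implicit constants are universal.*

Only the best candidate needs bounded divergence. When the teacher belongs to $\mathcal C$, both bounds therefore involve the teacher's divergence. In Anonymous (2026), the upper bound uses the returned student's divergence and the lower bound uses the teacher's. The earlier rate $\sqrt{Lt}$ reappears at $\varepsilon=L$, where no candidate is assumed to be accurate.

### 4.2 The Gain Requires Modified Students and Control across Prompts

**Theorem 4** (Proved in Appendix A.4)**.** *Assume (6). In each of the following settings, there is a problem on which every learner has expected error $\Omega(HG\sqrt{DK/n})$ for some teacher in $\mathcal C$.*

1. *Every candidate has $\sup_x\chi_x^2\le D$, and the learner must return a member of $\mathcal C$.*
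2. *Every candidate has average divergence $\chi^2\le D$, and the learner may return any policy.*

By the first statement, (1) is tight at zero training loss for unmodified candidates, jointly in $H,G,K,D,n$. By the second, a better bound must account for shift concentrated on rare prompts, as the term $L\beta$ does. A student can avoid a poorly covered response, but it must answer every prompt.

## 5 Conclusion

Trimming reduces the leading dependence on $HG$ in one round of OPD from linear to square root. With an adaptive budget, it attains the minimax excess error under misspecification. A gap of $\sqrt{\log(eG)}$ remains when $\varepsilon<\sqrt t$, and we do not characterize the minimax rate for $D<1$ or $K<\log(2n)$. The results are statistical: we do not claim that $\widehat{\mathcal U}$ can be minimized efficiently, and the vocabulary in the lower bounds of Theorem 3 grows with the parameters.

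## A Proofs

### A.1 Proof of Theorem 1

For a covered prompt, define the loss accumulated within the budget:
$$
d_j(x)=\mathbb E_\pi\Big[\sum_h\mathbf 1\{U_h\le m_j(x)\}\ell_h\,\Big|\,x\Big]=\mathbb E_{\rm old}[W_j\mid x].\tag{7}
$$
The change of measure is valid because $U_h$ is a function of $S_h$, and $U_h\le m_j(x)$ implies $w_h<\infty$. On uncovered prompts, set $d_j=p_j=0$.

**Lemma 1 (Cost of trimming).** *For every covered $x$, every $j\ge0$, and every $b>0$,*
$$
(1-e^{-b})\,\mathcal E_x(\pi^{\gamma,j})\le\frac{d_j(x)+b\,p_j(x)}{1-p_j(x)},\qquad \mathcal E_x(\pi)\le d_j(x)+Lp_j(x).
$$

*Proof.* Suppress $x$ and $j$. Let $A=\{U_H\le m\}$, so that $p=\pi(A^c)$. Put
$$
q=\pi_{\rm T}(A^c),\qquad s=\sum_{y\in A}\pi(y)\log\frac{\pi(y)}{\pi_{\rm T}(y)}.
$$
Consider generation that halts before emitting $Y_h$ at the first $h$ with $U_h>m$. Since $U_h$ is nondecreasing, the outcome is either a halted prefix or a complete response in $A$. By the chain rule, the KL between the laws of this outcome under $\pi$ and $\pi_{\rm T}$ is $d$. Merging all halted outcomes cannot increase KL, so
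$$
s\le d+p\log(q/p)\le d+bp+e^{-b}q-p.
$$
The last step applies $\log z\le z-1$ to $z=e^{-b}q/p$. It also holds for $p=0$, when $p\log(q/p)$ is read as zero.

The same elementary inequality gives $s\ge\sum_{y\in A}(\pi(y)-\pi_{\rm T}(y))=q-p$. Substituting $q\le s+p$ above yields
$$
(1-e^{-b})(s+p)\le d+bp.
$$
The first claim follows because
$$
(1-p)\,\mathcal E_x(\pi^{\gamma,j})=s-(1-p)\log(1-p)\le s+p.
$$
The second follows from $\sum_h\mathbf 1\{U_h>m\}\ell_h\le L\mathbf 1\{U_H>m\}$. ∎

We also use a standard exponential moment argument. Its first scalar inequality is the one used by Cesa-Bianchi et al. (2007).

**Lemma 2.** *Let $z_1,\dots,z_n$ be independent copies of $z\in[0,1/2]$, and let $v>0$. Each of the following holds with probability at least $1-e^{-v}$:*
$$
\mathbb Ez\le\frac1n\sum_i(z_i+z_i^2)+\frac vn,\qquad \frac1n\sum_i(z_i+z_i^2)\le\mathbb Ez+3\mathbb Ez^2+\frac vn.
$$

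*Proof.* On $[0,1/2]$ we have $e^{-z-z^2}\le1-z$ and $e^{z+z^2}\le1+z+3z^2$. Hence $\mathbb Ee^{-z-z^2}\le e^{-\mathbb Ez}$ and $\mathbb Ee^{z+z^2}\le e^{\mathbb Ez+3\mathbb Ez^2}$. Take products over $i$ and apply Markov's inequality. ∎

*Proof of Theorem 1.* Apply the first part of Lemma 2, with $v=u$, to $\sum_h\ell_h/(2L)$ and to $\max_h\ell_h/(2G)$. The total failure probability over $\mathcal C$ is at most $2\delta/3$. Using $z+z^2\le2z$ and $\max_h\ell_h\le\sum_h\ell_h$, we obtain, for all candidates,
$$
\mathbb E_{\rm old}\sum_h\ell_h\le2(\widehat{\mathcal R}+\kappa),\qquad H\,\mathbb E_{\rm old}\max_h\ell_h\le2(H\widehat{\mathcal R}+\kappa).
$$
This event does not depend on $\gamma$.

On covered prompts, $m_0=1$ and $\sum_{h:U_h\le1}(w_h-2)_+\le H/\gamma$. Thus $W_0\le2\sum_h\ell_h+(H/\gamma)\max_h\ell_h$, and (7) gives
$$
\mathbb Ed_0(X)\le4(\widehat{\mathcal R}+\kappa)+2(H\widehat{\mathcal R}+\kappa)/\gamma.
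$$
Lemma 1 with $b=1$, together with $p_0\le\phi\le1/2$, bounds the error at a covered prompt by $3.2(d_0(x)+\phi(x))$. At an uncovered prompt the error is at most $L$. Averaging and using (2) proves (3).

For (4), the stated $\gamma$ gives $\beta=0$, $\gamma\chi^2\le\sqrt V$, and $(H\widehat{\mathcal R}+\kappa)/\gamma\le2V+\sqrt V$. ∎

### A.2 Proof of Theorem 2

*Proof.* Fix a candidate and write
$$
\mathcal E=\mathcal E(\pi),\qquad F_j=\mathbb E_{\rm old}\xi_j,\qquad \tau=\frac1{\lambda n},\qquad \Phi=\mathbb E[(\mathcal E_X(\pi)+b)\phi(X)].
$$

**1. The population objective.** Lemma 1 gives $(1-e^{-b})\mathcal E(\pi^{\gamma,j})\le F_j$. If $b=L$, it also gives $\mathcal E\le F_j$. Moreover, $F_j=\mathbb Ed_j+\Delta_j+L\beta$, where
$$
0\le\Delta_j:=\mathbb E\frac{p_j(d_j+b)}{1-p_j}\le2\,\mathbb E[p_j(X)(\mathcal E_X(\pi)+b)].\tag{8}
$$
Let $J$ minimize $F_j+j\tau$ over $j\ge0$. This index does not depend on the sample. Comparing with $j=0$ and using $p_0\le\phi$ gives
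$$
F_J+J\tau\le\mathcal E+2\Phi+L\beta.\tag{9}
$$
Comparing with any $j>J$ gives
$$
\mathbb E(d_J-d_j)\le(j-J)\tau+\Delta_j.\tag{10}
$$

**2. Concentration.** For every $h$,
$$
\sum_{i\le h}w_i\ell_i\le G\left(2H+\frac{HU_h}{\gamma}\right)=\frac L\gamma(2\gamma+U_h).\tag{11}
$$
Consequently $W_j\le3L/\gamma$ and $\xi_j\le7L/\gamma$, so $\lambda\xi_j\in[0,1/2]$.

Apply the first part of Lemma 2 to each $\lambda\xi_j$ with $v=u+j$. Apply the second part to $\lambda\xi_J$ with $v=u$. The total failure probability over all candidates is at most $(\delta/3)(1+\sum_{j\ge0}e^{-j})<\delta$.

Outside the failure event, $F_{\widehat j}\le\widehat{\mathcal U}(\pi)$. By Step 1, this proves both lower bounds on $\widehat{\mathcal U}(\pi)$. We also have
$$
\widehat{\mathcal U}(\pi)\le F_J+J\tau+3\lambda\mathbb E_{\rm old}\xi_J^2+2u\tau.\tag{12}
$$

**3. The second moment at the optimal budget.** Nonnegative numbers satisfy $(\sum_hz_h)^2\le2\sum_hz_h\sum_{i\le h}z_i$. Apply this to $W_J$, use (11), and change measure as in (7):
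$$
\lambda\mathbb E_{\rm old}W_J^2\le\frac17\,\mathbb E_\pi\Big[\mathbf 1\{X\text{ covered}\}\sum_h\mathbf 1\{U_h\le m_J(X)\}\,\ell_h(2\gamma+U_h)\Big].\tag{13}
$$
For $0\le z\le m_J(x)$, we claim that
$$
z\le2\phi(x)+\sum_{j>J}2^{-j}\mathbf 1\{z>m_j(x)\}.
$$
This is immediate if $z\le2\phi(x)$. Otherwise $0<z\le2^{-J}$. The least $i$ with $2^{-i}<z$ then exceeds $J$, and the sum equals $2^{1-i}\ge z$.

Use the claim with $z=U_h$, and then use (10). The expectation in (13) is at most
$$
2\gamma\mathcal E+2\Phi+\sum_{j>J}2^{-j}\mathbb E(d_J-d_j)\le2\gamma\mathcal E+2\Phi+2\tau+\sum_{j\ge1}2^{-j}\Delta_j.
$$
Since $\sum_{j\ge1}2^{-j}\mathbf 1\{z>2^{-j}\}\le2\min\{1,z\}$, we have $\sum_{j\ge1}2^{-j}p_j(x)\le2\phi(x)$. By (8), the last sum in the display is at most $4\Phi$. Therefore
$$
\lambda\mathbb E_{\rm old}W_J^2\le(2\gamma\mathcal E+6\Phi+2\tau)/7.\tag{14}
$$

**4. Combining the bounds.** On covered prompts, $bp_J/(1-p_J)\le\min\{L,\xi_J\}$. It follows that $\xi_J^2\le8W_J^2+2L\xi_J$, which also holds on uncovered prompts. By (9), (14), and $\gamma\le1$,
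$$
\begin{aligned}
3\lambda\mathbb E_{\rm old}\xi_J^2&\le\frac{24}{7}(2\gamma\mathcal E+6\Phi+2\tau)+\frac{3\gamma}{7}(\mathcal E+2\Phi+L\beta)\\
&\le8\gamma\mathcal E+22\Phi+7\tau+L\beta.
\end{aligned}
$$
Substitute this and (9) into (12). Since $u\ge1$, we have $(2u+7)\tau\le9u\tau=126\kappa/\gamma$, which proves (5). ∎

### A.3 Proof of Theorem 3

*Proof.* Note that $a\ge\max\{1,\varepsilon\}$.

**1. The upper bound.** Use Theorem 2 with $K(\pi)=K$, $\delta=1/(2n)$, and
$$
\gamma=\min\{1/2,\sqrt{t/a}\}/D.
$$
By (6), $\kappa\lesssim t/D$. Let $\widehat\pi$ minimize $\widehat{\mathcal U}$ over $\mathcal C$, with $b$ and the output chosen as follows.

- If $a<L$, take $b=\log(e+\varepsilon/\sqrt t)$ and return the trimmed version of $\widehat\pi$.
- If $a=L$, take $b=L$ and return $\widehat\pi$.

In both cases $\varepsilon+b\le2a$. For $\pi^*$ we have $\phi\le\gamma D\le1/2$ and $\beta=0$. On the event of Theorem 2,
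$$
\widehat{\mathcal U}(\widehat\pi)\le\widehat{\mathcal U}(\pi^*)\le\mathcal E(\pi^*)+O\Big(\gamma Da+\frac{t}{\gamma D}\Big)=\mathcal E(\pi^*)+O(t+\sqrt{ta}).
$$
When $a<L$, we must also divide by $1-e^{-b}$. This preserves the bound, because $(1-e^{-b})^{-1}\le1+2e^{-b}\le2$ and $e^{-b}\varepsilon\le\sqrt t$.

By Lemma 1 with $b=1$, every possible output has error at most $3.2(L+1/2)\le4L$. The failure event thus contributes at most $2L/n\lesssim t$. Hence $\mathfrak R\lesssim t+\sqrt{ta}$. If $\varepsilon<\sqrt t$, then $a\le\sqrt t+2$, and the bound is $O(t+\sqrt t)$.

**2. Tools for the lower bounds.** We draw the teacher from a prior on finitely many teachers with the same support. Define
$$
Z_x=\sum_y\exp\big(\mathbb E[\log\pi_{\rm T}(y\mid x)\mid\mathcal D_n]\big),
$$
and let $\overline Q_x$ be the distribution proportional to the summands. The posterior expected error of any output $\nu$ at $x$ is $\mathrm{KL}(\nu(\cdot\mid x)\|\overline Q_x)-\log Z_x$. Thus every learner satisfies
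$$
\mathbb E[\mathcal E_x(\mathcal A(\mathcal D_n))\mid\mathcal D_n]\ge\max\{0,-\log Z_x\}.\tag{15}
$$

For a *level* $v\ge0$ and a sign $\zeta\in\{\pm1\}$, put $s=\sqrt{1-e^{-2v}}$ and $Q_{v,\zeta}=\mathrm{Ber}((1+\zeta s)/2)$. Write $Q_0$ for a fair bit. For each bit $z$,
$$
\tfrac12\textstyle\sum_\zeta\log Q_{v,\zeta}(z)=\log\tfrac12-v,\qquad \mathrm{KL}(Q_0\|Q_{v,\zeta})=v.\tag{16}
$$
Also $\mathrm{KL}(Q_{v,\zeta}\|Q_0)\le s^2\le2v$. Since $2v=\sum_{i\ge1}s^{2i}/i$,
$$
\mathrm{KL}(Q_{v,\zeta}\|Q_{v,-\zeta})=2\sum_{i\ge1}\frac{s^{2i}}{2i-1}\in[2v,4v].\tag{17}
$$
In both constructions below, all policies agree at prefixes where we do not specify them.

**3. A family containing the teacher.** Choose integers $N\ge1$ and $1\le H'\le H-1$, with either $N=1$ or $H'=1$. Choose $\mu,p\in(0,1]$ and $D'\ge1$, and set
$$
k=\lfloor K/\log(2N)\rfloor,\qquad r=\min\{p,\ 2H'p^2/(HD')\}.
$$
Our choices will ensure $k\ge1$, and hence $k\ge K/(2\log(2N))$.

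There are $k$ prompts of probability $\mu/k$ each. One further prompt, on which all policies agree, carries the remaining probability. A response consists of $H-H'-1$ fixed tokens, a branch token in $\{0,\dots,N\}$, and $H'$ bits. Each nonzero branch has probability $p/N$ under every candidate and $r/N$ under $\pi_{\rm old}$.

For each of the $k$ prompts, a candidate specifies one marked nonzero branch and a sign $\zeta$. It emits independent $Q_{G/4,\zeta}$ bits after that branch and fair bits after the others. Thus $|\mathcal C|=(2N)^k\le e^K$. By Step 2, all token KL divergences between candidates are at most $G$. The teacher is uniform on $\mathcal C$.

After branch $0$, $\pi_{\rm old}$ emits fair bits. After a nonzero branch, its continuation law is the equal mixture of $Q_{G/4,+1}^{\otimes H'}$ and $Q_{G/4,-1}^{\otimes H'}$. If $N=1$, the bits multiply a candidate's prefix ratio by at most $2$. If $H'=1$, no prefix contains a bit. Exactly $H'$ prefixes contain the branch token, and each has $\mathbb E_{\rm old}[w_h^2\mid x]\le2p^2/r+1-p$. Consequently, every candidate satisfies
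$$
\chi_x^2\le\frac{H'}{H}\left(\frac{2p^2}{r}-p\right)\le D'.
$$

Suppose that
$$
16\,n\mu H'p^2\le kNHD'.\tag{18}
$$
A given nonzero branch at a given prompt is then observed with probability at most $n\mu r/(kN)\le1/8$. Let $N'$ count the unobserved nonzero branches at that prompt. By Markov's inequality, with probability at least $1-\frac18-\frac14>\frac12$, the marked branch is unobserved and $N'\ge N/2$. On this event, the posterior is uniform over these $N'$ branches and both signs. By (16),
$$
Z_x=1-\frac{pN'}{N}\left(1-e^{-H'G/(4N')}\right).\tag{19}
$$

First take $N=1$, $H'=H-1$, $p=1$, $D'=D$, and $\mu=\min\{1,kD/(16n)\}$. Condition (18) holds, and (19) gives $-\log Z_x\ge L/8$. By (15), $\mathfrak R\ge\mu L/16\gtrsim t$.

Next suppose $t\le1$. Then $G\le n$, so $N=\lceil G\rceil$ gives $k\ge1$. Take $H'=1$, $\mu=1$, $D'=D$, and $p=\min\{1,\sqrt{kNHD/(16n)}\}$. Again (18) holds. Since $N'\le2G$, (19) gives $-\log Z_x\ge\frac p2(1-e^{-1/8})$. Hence $\mathfrak R\gtrsim p\gtrsim\sqrt{t/\log(eG)}$.

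For $t>1$ the first bound dominates. For every $\varepsilon\ge0$, we have therefore proved
$$
\mathfrak R\gtrsim t+\sqrt{t/\log(eG)}.\tag{20}
$$

**4. Parameters for the misspecified family.** It remains to prove $\mathfrak R\gtrsim\sqrt{ta}$ when $\varepsilon\ge\sqrt t$. Let $N_0$ be a sufficiently large universal constant. If $t\ge a$, or $L<32\log(2N_0)$, or $n<4N_0^2$, the claim follows from (20). In the last case, use $t\gtrsim L\ge a$. We assume that none of these conditions holds.

Set
$$
\varepsilon_1=\min\{1,\varepsilon\},\qquad \Gamma=\varepsilon_1\sqrt{a/t},\qquad N=\left\lceil N_0\min\{\Gamma,e^L\}^{1/64}\right\rceil.
$$
Then $1\le\Gamma\le\sqrt n$ and $N_0\le N\le n$. Let $g=\varepsilon/64$ if $\Gamma\le e^L$, and $g=0$ otherwise. Define
$$
p=N_0^{-3}\sqrt{t/a},\qquad q=N^2p,\qquad \alpha=g+\log N,
$$
$$
\theta=\frac{4\alpha}{(H-1)G},\qquad \varepsilon_0=g-\log(1-q).
$$
We need three estimates.

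First,
$$
a/128\le\alpha\le(1+\log(2N_0))\,a.\tag{21}
$$
The upper bound uses $\varepsilon\le a$ and $\min\{\log\Gamma,L\}\le2a$. The latter is immediate when $a=L$, and otherwise follows from $\log\Gamma\le\log(\varepsilon/\sqrt t)+\frac12\log a$. For the lower bound, if $\Gamma>e^L$, then $\alpha\ge L/64$. Otherwise, $\varepsilon/\sqrt t\le\Gamma\max\{1,\varepsilon\}$ gives $a\le2\varepsilon+\log\Gamma+2\le128\alpha$.

Second, $\alpha\le L/32+\log(2N_0)\le L/16$, so $\theta\le8\alpha/L\le1/2$.

Third, $p=N_0^{-3}\varepsilon_1/\Gamma$ gives $q\le4\varepsilon_1/N_0\le\varepsilon_1/4$. If $g>0$, then $g\le\varepsilon_1\alpha$ and $\varepsilon_1=pN_0^3\Gamma\le pN^{64}$. Therefore
$$
\varepsilon_0\le g+2q\le\min\{\varepsilon,\ 2p\alpha N^{64}\}.\tag{22}
$$

**5. The misspecified family.** Use $k=\lfloor K/\log N\rfloor\ge1$ equally likely prompts. The first token is a pair $(i,z)$, with group $i\in\{0,\dots,N\}$ and index $z\in\{1,\dots,M\}$, where $M\ge ne^{\varepsilon_0}/p$. Every policy chooses $z$ uniformly. The other $H-1$ tokens are bits.

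Candidates are indexed by $\sigma\in\{1,\dots,N\}^k$. At prompt $x$, candidate $\pi_\sigma$ gives probability $p$ to group $\sigma_x$ and $1-p$ to group $0$. The sampling policy gives probability $r=p^2/D$ to each nonzero group and the remainder to group $0$. All these policies emit fair bits. Since $Nr\le p$,
$$
\chi_x^2\le\frac{p^2}{r}+\frac{(1-p)^2}{1-Nr}-1\le D.
$$

Every teacher gives probability $1-q$ to group $0$ and $Np$ to each other group. To draw a teacher, choose $\sigma$ uniformly. At each prompt, give each first token an independent uniform sign $\zeta$ and a level $v$, as follows.

- In group $0$, the level is $g/(H-1)$.
- In group $\sigma_x$, the level is $0$.
- In every other group, the level is independently $G$ with probability $\theta$ and $0$ otherwise.

After that token, the teacher emits independent $Q_{v,\zeta}$ bits.

All levels are at most $G$, and each candidate's first-token KL is at most $-\log(1-q)\le1$. Thus the token KL bound holds. For every teacher drawn with index $\sigma$,
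$$
\mathcal E(\pi_\sigma)=-p\log N+(1-p)\log(1-p)+(1-p)\varepsilon_0\le\varepsilon_0-p\alpha.\tag{23}
$$
By (22), all these teachers are admissible.

**6. The data rarely identify the best group.** Fix a prompt $x$. Let $n_i$ count the distinct observed first tokens in group $i\ge1$. Call the group *clean* if all these tokens have level $0$. The sampled trajectories are independent of the teacher, so Bayes' rule gives
$$
\eta_i:=\Pr[\sigma_x=i\mid\mathcal D_n]\ \propto\ \mathbf 1\{i\text{ is clean}\}\,(1-\theta)^{-n_i}.\tag{24}
$$

Each $n_i$ is at most a binomial variable with mean $nr/k$. By (21), for large $N_0$,
$$
\theta\,\frac{nr}{k}\le\frac{8\alpha}{L}\cdot\frac{2n\log N}{K}\cdot\frac{t}{N_0^6aD}=\frac{16\alpha\log N}{N_0^6a}\le\frac{\log N}{N_0}.
$$
A binomial variable $B$ satisfies $\Pr[B\ge y]\le(e\,\mathbb EB/y)^y$ for $y\ge\mathbb EB$. Taking $y=\log N/(8\theta)\ge\frac14\log N$ gives
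$$
\Pr[n_i\ge y]\le(8e/N_0)^{(\log N)/4}\le N^{-67}
$$
for large $N_0$.

Suppose all $n_i<y$. Then $1\le(1-\theta)^{-n_i}\le e^{2\theta n_i}\le N^{1/4}$. Given the trajectories and $\sigma$, the groups are clean independently, each with probability at least $N^{-1/4}$. By the Chernoff lower tail bound, at least $N^{3/4}/2$ groups are clean except with probability $e^{-N^{3/4}/8}$. In that case, (24) gives $\eta_i\le2N^{-1/2}\le1/2$ for all $i$. Hence
$$
\Pr\big[\max_i\eta_i>1/2\big]\le N^{-66}+e^{-N^{3/4}/8}\le N^{-65}.\tag{25}
$$

**7. The Bayes risk.** Suppose $\max_i\eta_i\le1/2$. An unobserved token in group $i\ge1$ has level $G$ with posterior probability $(1-\eta_i)\theta\ge\theta/2$. Its sign remains uniform and independent of its level. By (16), its contribution to $Z_x$ is at most its teacher probability times $e^{-(H-1)G\theta/2}=e^{-2\alpha}$.

For an unobserved token in group $0$, the corresponding factor is $e^{-g}$. Observed tokens contribute at most $n/M$ in total. Since $qe^{-2\alpha}=pe^{-2g}\le2pe^{-\varepsilon_0}$,
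$$
Z_x\le(1-q)e^{-g}+qe^{-2\alpha}+n/M\le e^{-\varepsilon_0}(1+3p).
$$
By (15) and (25), every learner has Bayes risk at least $\varepsilon_0-3p-\varepsilon_0N^{-65}$. Subtracting (23), and using (22) and $\alpha\ge\log N_0$, gives
$$
\mathfrak R\ge p\alpha-3p-\frac{2p\alpha}{N}\ge\frac{p\alpha}{2}\ge\frac{\sqrt{ta}}{256N_0^3}.
$$
The last step is (21). Together with (20), this completes the proof. ∎

### A.4 Proof of Theorem 4

*Proof.* Use the family in Step 3 of Appendix A.3 with $N=1$ and $H'=H-1$. Then $k\ge K/2$, and (6) gives $DK/n\le1$.

**1. Learners that return a candidate.** Take $\mu=1$, $D'=D$, and $p=\min\{1,\sqrt{kD/(16n)}\}$, so that (18) holds. At each prompt, the marked branch is unobserved with probability at least $1/2$. The returned candidate then has the wrong sign with conditional probability $1/2$. By (17), a wrong sign causes error at least $p(H-1)G/2\ge pL/4$. The Bayes risk is therefore at least $pL/16\gtrsim L\sqrt{DK/n}$.

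**2. Divergence bounded only on average.** Take $p=1$, $\mu=\min\{1,\sqrt{kD/(16n)}\}$, and $D'=D/\mu$. Every candidate has $\chi^2\le\mu D'=D$, and (18) holds. By (15) and (19), every learner has Bayes risk at least $\mu L/16\gtrsim L\sqrt{DK/n}$. ∎
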